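\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bmm}{\mathbf m}
\newcommand{\br}{\mathbf r}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Structured low-rank recovery of piecewise constant images:\\
a short proof without dual certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ongie, Biswas and Jacob that a piecewise constant image with a bandlimited edge set can be recovered from random Fourier samples by nuclear norm minimization. The known proof finds bases for the row and column spaces of a multifold Toeplitz matrix, and then builds a dual certificate using matrix concentration inequalities. We replace the first part by one pointwise bound for solutions of the annihilation equation. We replace the second by a scalar recursion, which needs only a variance computation and the standard bound on a maximum of scalar random sums. The sample size and success probability are those of the original theorem, in the stronger form that involves a single incoherence measure.
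\end{abstract}

\noindent\textbf{Index Terms---}Structured Matrix Completion, Annihilating Filters, Nuclear Norm, Incoherence, Compressed Sensing.

\section{INTRODUCTION}

Prony's method and its finite rate of innovation extensions \cite{fri} rest on the fact that the Fourier coefficients of a sum of Diracs are annihilated by a short filter. A Hankel matrix formed from these coefficients therefore has low rank, and Chen and Chi \cite{chenchi} proved that it can be completed from a few random samples by minimizing the nuclear norm. Ongie and Jacob \cite{siam} showed that the gradient of a piecewise constant image obeys a similar relation when the edges lie on the zero set of a trigonometric polynomial. The corresponding guarantee for random samples was announced by Ongie, Biswas and Jacob in \cite[Theorem~4]{icip}. They proved it in \cite[Theorem~4]{tsp}, where one of the two incoherence measures of \cite{icip} is also removed.

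The proof in \cite{tsp}, which is the only one we know, has two parts. The first derives Vandermonde-like bases for both the row and the column space of the lifted matrix, the second of which carries weights determined by the edge curve. The second part adapts \cite{chenchi}. Sampling is shown to be nearly isometric on the tangent space, and an approximate dual certificate is built by the golfing scheme of Gross \cite{gross}. Its residual is followed in the Frobenius norm and in two weighted norms, each with its own Bernstein estimate. Recent work extends the guarantee of \cite{chenchi} for point sources to general index sets, with the same fourth power of the logarithm on rectangles \cite{llu}. For entrywise sampling of unstructured matrices the optimal logarithm is now known \cite{hariri,yan}; those proofs also combine a certificate with a tangent space estimate.

The aim of this paper is to show that most of this apparatus can be dropped. First, the rows and the columns of the lifted matrix solve the same translation invariant equation, so one estimate covers both, and the column space never has to be described. Second, exact recovery persists when samples are added. It is therefore enough to succeed with probability $1/2$, and for this purpose expectations and one Euclidean norm suffice. Third, we bound the feasible perturbations directly, against all test vectors of a given length. This gives optimality and uniqueness together, with no certificate and no tangent space isometry.

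\section{THEORY}

\subsection{Signal model and annihilation}

We identify $[0,1]^2$ with the torus. Let $f=\sum_i a_i\chi_{\Omega_i}$ be a finite sum with $a_i\in\mathbb C$, and write $\hat f[\bk]=\int f(\br)e^{-j2\pi\bk\cdot\br}\,d\br$. The edge set $\bigcup_i\partial\Omega_i$ is assumed to be nonempty and to equal the zero set of a nonzero trigonometric polynomial
\[
\mu_0(\br)=\sum_{\bk\in\Lambda_0}c[\bk]\,e^{j2\pi\bk\cdot\br}.
\]
Let $\Lambda_0\subseteq\Lambda_1$ and $\Lambda_2$ be rectangles in $\mathbb Z^2$. The sampling window is $\Gamma=\{\bl-\bmm:\bl\in\Lambda_2,\ \bmm\in\Lambda_1\}$. Of the standing assumption $\Gamma\supseteq\Lambda_1+\Lambda_1+\Lambda_0$ of \cite{icip,tsp} we need only the following consequence:
\begin{equation}\label{eq:sides}
\text{each side of $\Lambda_2$ is at least as long as the parallel side of $\Lambda_1$.}
\end{equation}
Let $|\Lambda_1:\Lambda_0|$ be the number of translates of $\Lambda_0$ contained in $\Lambda_1$, and put
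\[
n=|\Gamma|,\qquad c_s=n/|\Lambda_1|,\qquad R=|\Lambda_1|-|\Lambda_1:\Lambda_0|.
\]
Since $\mu_0$ has a zero, $|\Lambda_0|\ge2$, so $n\ge|\Lambda_1|\ge2$ and $R\ge1$. An array $g\in\mathbb C^\Gamma$ is lifted to the matrix
\[
\cT(g)=\begin{bmatrix}\cT_1(g)\\ \cT_2(g)\end{bmatrix},\qquad
\cT_i(g)_{\bl,\bmm}=(\ell_i-m_i)\,g[\bl-\bmm],\qquad \bl\in\Lambda_2,\ \bmm\in\Lambda_1 .
\]
In \cite{icip,tsp} the letter $R$ denotes both the number above and the rank of $\cT(\hat f)$, which agree in the setting of those papers (see \cite[Theorems 1 and 4]{tsp}). Our proofs do not use this equality.

The only property of $f$ that we use is the annihilation relation of \cite{siam}: the arrays $h_i[\bk]=k_i\hat f[\bk]$, $i=1,2$, are solutions of
\begin{equation}\label{eq:ann}
\sum_{\bk\in\Lambda_0}c[\bk]\,h[\bl-\bk]=0\qquad\text{for all }\bl\in\mathbb Z^2 .
\end{equation}
To check it, put $\varphi(\br)=\mu_0(\br)e^{-j2\pi\bl\cdot\br}$ and fix a horizontal circle. Either $\varphi$ vanishes on the whole circle, or it has finitely many zeros there and $f$ is locally constant away from them. In both cases $\int f\,\partial_x\varphi\,dx=0$ by the fundamental theorem of calculus. Integrating in $y$ gives \eqref{eq:ann} for $h_1$. Vertical circles give it for $h_2$.

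\subsection{Recovery from random Fourier samples}

Given the samples on $\Theta\subseteq\Gamma$, the recovery program is
\begin{equation}\label{eq:prog}
\text{minimize}_g\ \|\cT(g)\|_*\quad\text{subject to}\quad g[\bk]=\hat f[\bk],\ \ \bk\in\Theta .
\end{equation}
Recovery is \emph{exact} if every minimizer satisfies $\cT(g)=\cT(\hat f)$. This is the conclusion in \cite{icip}, where the program is written in the variable $X=\cT(g)$. It determines every coefficient on $\Gamma$ except $\hat f[\mathbf 0]$, which the lifting does not see.

\begin{defn}\label{def:rho}
For points $P=(\br_1,\dots,\br_R)$ in $\{\mu_0=0\}$, let $G(P)$ be the $R\times R$ matrix with entries
$|\Lambda_1|^{-1}\sum_{\bk\in\Lambda_1}e^{j2\pi\bk\cdot(\br_i-\br_{i'})}$. The incoherence measure $\rho_1$ is given by
$1/\rho_1=\max_P\sigma_{\min}[G(P)]$.
\end{defn}

As $G(P)$ has unit diagonal, $\rho_1\ge1$. We assume that $\rho_1<\infty$, since otherwise there is nothing to prove. The factor $|\Lambda_1|^{-1}$ appears in \cite{chenchi} and \cite[(23)]{tsp}. It is missing from the formula printed in \cite{icip}, and Section~\ref{sec:example} shows that the statement there is false without it.

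\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $0<\delta\le1/2$, and let $\Theta$ be a uniformly random subset of $\Gamma$ of a prescribed size
\begin{equation}\label{eq:size}
|\Theta|\ \ge\ C\,\rho_1R\,c_s\,\log^2|\Lambda_1|\;\log|\Gamma|\;\log(1/\delta).
\end{equation}
Then recovery is exact with probability at least $1-\delta$. In particular, if $|\Theta|\ge3C\rho_1R\,c_s\log^4|\Gamma|$, then recovery is exact with probability exceeding $1-|\Gamma|^{-2}$.
\end{thm}

The last sentence follows by taking $\delta=|\Gamma|^{-3}$, and it is the guarantee of \cite{tsp}. The sample size in \cite{icip} has the further factor
\[
\rho_2=\|\widehat{\nabla\mu_0}\|_1^2\Big/\min_\gamma\int|\gamma|^2|\nabla\mu_0|^2 ,
\]
where $\gamma$ ranges over the trigonometric polynomials of unit $L^2$ norm bandlimited to $\Lambda_1$. Taking $\gamma$ to be a single exponential gives $\rho_2\ge\|\widehat{\nabla\mu_0}\|_1^2/\|\widehat{\nabla\mu_0}\|_2^2\ge1$. Hence Theorem~\ref{thm:main} contains the theorem of \cite{icip} as well.

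For the proof we use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\inner{X,Y}=\operatorname{tr}(X^*Y)$, and $e_\bk$ denotes a standard basis vector. Let $\theta_\bk=\bk/\|\bk\|$, with $\theta_{\mathbf 0}=(1,0)$. For $\bk\in\Gamma$ let $S_\bk$ be the matrix of the same shape as $\cT(g)$ whose $i$th block equals $\theta_{\bk,i}$ at the positions with $\bl-\bmm=\bk$, and zero elsewhere. Let $w_\bk$ be the number of these pairs $(\bl,\bmm)$. The $S_\bk$ have disjoint supports, and
\[
\|S_\bk\|=1,\qquad\inner{S_\bk,S_\bk}=w_\bk,\qquad\cT(g)=\sum_{\bk\in\Gamma}\|\bk\|\,g[\bk]\,S_\bk .
\]
Define the synthesis and diagonal averaging maps
\[
\cS x=\sum_{\bk\in\Gamma}x_\bk S_\bk,\qquad(\cD X)_\bk=\inner{S_\bk,X}/w_\bk .
\]
Then $\cS\cD$ is the orthogonal projection onto the span of the $S_\bk$.

\subsection{Rows and columns of $\cT(\hat f)$ and incoherence}

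Let $\cT(\hat f)=U\Sigma V^*$ be a compact singular value decomposition, and put
\[
\cP^\perp X=(I-UU^*)X(I-VV^*),\qquad\cP X=X-\cP^\perp X,\qquad b=\cD(UV^*),\qquad K=\cD\cP\cS .
\]
Thus $b\in\mathbb C^\Gamma$, and $K$ is an $n\times n$ matrix. Incoherence enters the proof only through the next statement.

\begin{prop}\label{prop:inc}
Let $\epsilon=\rho_1R/|\Lambda_1|$ and $\kappa=\sqrt{2\epsilon}\,(2+\log|\Lambda_1|)$. Then $b$ and all the columns of $K$ have norm at most $\kappa$.
\end{prop}

We derive it from two lemmas. The first uses the Vandermonde basis that \cite{icip,tsp} use for the row space. Sliding the window, a device familiar from pointwise bounds for exponential sums (see, e.g., \cite{emm}), makes it apply to the column space too.

\begin{lem}\label{lem:window}
Let $h$ solve \eqref{eq:ann}, and let $\Lambda$ be a rectangle whose sides are at least as long as those of $\Lambda_1$. Then $|h[\bk]|^2\le\epsilon\sum_{\bl\in\Lambda}|h[\bl]|^2$ for every $\bk\in\Lambda$.
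\end{lem}

\begin{proof}
Each $\bk\in\Lambda$ lies in a translate of $\Lambda_1$ contained in $\Lambda$, and \eqref{eq:ann} is translation invariant. So we may assume that $\Lambda=\Lambda_1$. There are $|\Lambda_1:\Lambda_0|$ equations in \eqref{eq:ann} with $\bl-\Lambda_0\subseteq\Lambda_1$. They are linearly independent, because a dependence would give a nonzero trigonometric polynomial whose product with $\mu_0$ is zero. Their solution space in $\mathbb C^{\Lambda_1}$ therefore has dimension $R$.

Let $P$ attain the maximum in Definition~\ref{def:rho}, and let $A$ be the $|\Lambda_1|\times R$ matrix with entries $|\Lambda_1|^{-1/2}e^{-j2\pi\bk\cdot\br_i}$. Its columns lie in the solution space because $\mu_0(\br_i)=0$. They form a basis of it because $A^*A=G(P)\succeq I/\rho_1$. Hence $h|_{\Lambda_1}=A\alpha$ for some $\alpha$, and Cauchy--Schwarz gives
$|h[\bk]|^2\le R\|\alpha\|^2/|\Lambda_1|\le\epsilon\|A\alpha\|^2$.
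\end{proof}

The second lemma is a version of an estimate of Chen and Chi \cite{chenchi}, for whom $\|\cD X\|$ is one of the two weighted norms; see also \cite[Proposition 4.9]{llu}.

\begin{lem}\label{lem:avg}
Every $2|\Lambda_2|\times|\Lambda_1|$ matrix $X$ satisfies $\|\cD X\|\le(2+\log|\Lambda_1|)\max_{\bmm}\|Xe_\bmm\|$.
\end{lem}

\begin{proof}
Let $\Lambda_1$ have size $L_1\times L_2$. Let $d_i(\bmm)\ge1$ be the position of $m_i$ counted from the nearer end of the $i$th side. For $\bk=\bl-\bmm$, the number $w_\bk$ is the size of the rectangle $\Lambda_1\cap(\Lambda_2-\bk)$. This rectangle contains $\bmm$, and by \eqref{eq:sides} it contains a corner of $\Lambda_1$. Thus $w_{\bl-\bmm}\ge d_1(\bmm)d_2(\bmm)$. By Cauchy--Schwarz on the support of each $S_\bk$,
\[
\|\cD X\|^2\le\sum_{i,\bl,\bmm}\frac{|X_{(i,\bl),\bmm}|^2}{w_{\bl-\bmm}}
\le\sum_{\bmm\in\Lambda_1}\frac{\|Xe_\bmm\|^2}{d_1(\bmm)d_2(\bmm)} .
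\]
Finally, $\sum_\bmm(d_1(\bmm)d_2(\bmm))^{-1}\le4(1+\log L_1)(1+\log L_2)\le(2+\log|\Lambda_1|)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inc}]
Let $u=(u_1,u_2)$ be in the range of $U$. Each $u_i$ is a linear combination of translates of $h_i$, restricted to $\Lambda_2$. Lemma~\ref{lem:window} gives $|u_1[\bl]|^2+|u_2[\bl]|^2\le\epsilon\|u\|^2$. A nonzero column of $S_\bk$ is a unit vector supported on one pair of rows $(1,\bl),(2,\bl)$, so $\|U^*S_\bk e_\bmm\|^2\le\epsilon$.

If $v$ is in the range of $V$, then $\bmm\mapsto\overline{v[-\bmm]}$ is a linear combination of translates of $h_1$ and $h_2$, restricted to $-\Lambda_1$. The same lemma gives $|v[\bmm]|^2\le\epsilon\|v\|^2$, that is, $\|V^*e_\bmm\|^2\le\epsilon$.

It follows that the columns of $UV^*$ have squared norm at most $\epsilon$. The columns of
\[
\cP S_\bk=UU^*S_\bk+(I-UU^*)S_\bk VV^*
\]
have squared norm at most $2\epsilon$, since the two terms have orthogonal ranges. Apply Lemma~\ref{lem:avg} to $UV^*$ and to $\cP S_\bk$.
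\end{proof}

\subsection{One batch of samples}

The next lemma is the only estimate of a random sum that we need.

\begin{lem}\label{lem:batch}
Fix $x\in\mathbb C^\Gamma$. Draw $\bk_1,\dots,\bk_s$ independently and uniformly from $\Gamma$, and put
$z=x-\frac ns\sum_{\nu=1}^s x_{\bk_\nu}e_{\bk_\nu}$. Then, with $\beta=\sqrt{32\log(8n)}$,
\[
\EE\|Kz\|\le\kappa\sqrt{n/s}\,\|x\|,\qquad\EE\|\cS z\|\le\beta\sqrt{n/s}\,\|x\| .
\]
\end{lem}

\begin{proof}
The vectors $y_\nu=\frac ns x_{\bk_\nu}e_{\bk_\nu}$ are independent, and
\[
z=\sum_\nu(\EE y_\nu-y_\nu),\qquad\sum_\nu\EE\|y_\nu\|^2=\frac ns\|x\|^2 .
\]
Proposition~\ref{prop:inc} gives $\|Ky_\nu\|\le\kappa\|y_\nu\|$. Variances add, so $\EE\|Kz\|^2\le\kappa^2\frac ns\|x\|^2$, which proves the first bound.

For the second we bound a Toeplitz matrix by its symbol, as is usual for random Toeplitz matrices \cite{meckes}. Let $\Gamma$ have size $n_1\times n_2$. Reduction modulo $(n_1,n_2)$ is bijective on $\Gamma$ and injective on $\Lambda_1$ and $\Lambda_2$. So the $i$th block of $\cS z$ is a submatrix of the matrix of circular convolution with $(\theta_{\bk,i}z_\bk)_{\bk\in\Gamma}$. The norm of that matrix is the largest modulus of the $n$ discrete Fourier sums
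\[
\sum_{\bk\in\Gamma}\theta_{\bk,i}z_\bk\,e^{-j2\pi(k_1q_1/n_1+k_2q_2/n_2)},\qquad 0\le q_1<n_1,\quad 0\le q_2<n_2 .
\]
Let $Fz\in\mathbb R^{4n}$ list the real and imaginary parts of these sums for $i=1,2$. The map $F$ is real linear, and
\[
\|\cS z\|\le2\|Fz\|_\infty,\qquad\|Fy_\nu\|_\infty\le\|y_\nu\| .
\]
It remains to apply to $Y_\nu=Fy_\nu$ the standard inequality (see \cite{nemirovski}) for independent random vectors in $\mathbb R^d$,
\[
\EE\Big\|\sum_\nu(Y_\nu-\EE Y_\nu)\Big\|_\infty\le\Big(8\log(2d)\sum_\nu\EE\|Y_\nu\|_\infty^2\Big)^{1/2}.
\]
We recall its proof. By symmetrization the left side is at most $2\EE Z$, where $Z=\|\sum_\nu\sigma_\nu Y_\nu\|_\infty$ and the $\sigma_\nu$ are independent signs. Condition on the $Y_\nu$ and put $\tau=\sum_\nu\|Y_\nu\|_\infty^2$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $e^{\lambda\EE_\sigma Z}\le2d\,e^{\lambda^2\tau/2}$ for all $\lambda>0$. Hence $\EE_\sigma Z\le\sqrt{2\tau\log(2d)}$, and $\EE\sqrt\tau\le\sqrt{\EE\tau}$ completes the proof.
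\end{proof}

\subsection{Proof of the recovery guarantee}

For $\Theta\subseteq\Gamma$, let $B_\Theta$ be the compact set of all $H\in\operatorname{span}\{S_\bk:\bk\in\Gamma\setminus\Theta\}$ such that
\begin{equation}\label{eq:ball}
\|\cP^\perp H\|_*\le1\qquad\text{and}\qquad\frac\kappa n\sum_{\bk\in\Gamma}|\inner{S_\bk,H}|\le1 .
\end{equation}
It shrinks as $\Theta$ grows. Take a sequence of independent uniform draws from $\Gamma$, and let $\Theta_t$ be the set of the first $t$ of them. Define
\[
N_\Theta(x)=\max_{H\in B_\Theta}|\inner{\cS x,H}|,\qquad
\psi(t)=\sup_{\|x\|\le\kappa}\EE\,N_{\Theta_t}(x).
\]
Note that the supremum is outside the expectation. The second constraint in \eqref{eq:ball} gives $\psi(0)\le n$. We show that $\psi$ bounds the failure probability, and then that it decays.

\begin{lem}\label{lem:fail}
Recovery from $\Theta_t$ fails to be exact with probability at most $2\psi(t)$.
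\end{lem}

\begin{proof}
Write $M=\cT(\hat f)$. If recovery fails, there is a nonzero $H\in\operatorname{span}\{S_\bk:\bk\notin\Theta_t\}$ with $\|M+H\|_*\le\|M\|_*$. Let $W$ be the partial isometry in the polar decomposition of $\cP^\perp H$. Then $U^*W=0$ and $WV=0$, so $\|UV^*+W\|\le1$ and
\[
\|M\|_*\ge\operatorname{Re}\inner{UV^*+W,M+H}=\|M\|_*+\operatorname{Re}\inner{UV^*,H}+\|\cP^\perp H\|_* .
\]
Since $\cS\cD H=H$, we have $\inner{UV^*,H}=\inner{\cS b,H}$, and therefore $\|\cP^\perp H\|_*\le|\inner{\cS b,H}|$. This inequality is homogeneous, so we may rescale $H$ until the larger of the two left sides in \eqref{eq:ball} equals $1$. Then $H\in B_{\Theta_t}$. Whichever constraint is tight,
\[
N_{\Theta_t}(b)+\frac1n\sum_{\bk\in\Gamma}N_{\Theta_t}(\kappa e_\bk)\ge1 .
\]
Since $\|b\|\le\kappa$, the left side has expectation at most $2\psi(t)$. Apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:rec}
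For all $t\ge0$ and $s\ge1$, we have $\psi(t+s)\le\kappa\sqrt{n/s}\,\big(\beta+\psi(t)\big)$.
\end{lem}

\begin{proof}
Fix $x$ with $\|x\|\le\kappa$, and form $z$ as in Lemma~\ref{lem:batch} from the draws $t+1,\dots,t+s$. Let $H\in B_{\Theta_{t+s}}\subseteq B_{\Theta_t}$. Since $x-z$ is supported on $\Theta_{t+s}$ and $\cS\cD H=H$,
\[
\inner{\cS x,H}=\inner{\cS z,H}=\inner{\cS z,\cP^\perp H}+\inner{\cS Kz,H}.
\]
Hence
\[
N_{\Theta_{t+s}}(x)\le\|\cS z\|+N_{\Theta_t}(Kz).
\]
The vector $z$ is independent of $\Theta_t$. By homogeneity, the last term has conditional expectation at most $\psi(t)\|Kz\|/\kappa$ given $z$. Take expectations and apply Lemma~\ref{lem:batch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $s=\lceil4\kappa^2n\rceil$, Lemma~\ref{lem:rec} gives $\psi(t+s)-\beta\le\frac12(\psi(t)-\beta)$. After $J=\lceil\log_2n\rceil$ such steps, $\psi(Js)\le\beta+1$. One more step, of length $s'=\lceil16(2\beta+1)^2\kappa^2n\rceil$, gives $\psi(t_0)\le1/4$ for $t_0=Js+s'$. By Lemma~\ref{lem:fail}, recovery from $t_0$ draws is exact with probability at least $1/2$. Moreover $\kappa^2n=2\rho_1R\,c_s(2+\log|\Lambda_1|)^2\ge1$, so
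\[
t_0\le C'\rho_1R\,c_s\log^2|\Lambda_1|\,\log n
\]
for a universal constant $C'$.

Now take $q=\lceil\log_2(1/\delta)\rceil$ independent groups of $t_0$ draws. With probability at least $1-2^{-q}\ge1-\delta$, one of the groups gives exact recovery. Every set containing that group then gives exact recovery too, because further constraints shrink the feasible set of \eqref{eq:prog} and keep $\hat f$ in it. For a suitable $C$, condition \eqref{eq:size} implies $qt_0\le|\Theta|$. Enlarge the union of the groups to the prescribed size by adding uniformly chosen new indices. By symmetry the resulting set is uniformly distributed among the subsets of that size, and the theorem follows.
\end{proof}

\section{EXAMPLE}\label{sec:example}

This section is not part of the proof. It shows that the normalization in Definition~\ref{def:rho} is necessary even when the factor $\rho_2$ is kept. For an integer $p\ge1$ take
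\[
\mu_0(x,y)=\sin2\pi px,\qquad f=\chi_{\{\mu_0>0\}},\qquad\Lambda_1=\{-p,\dots,p\}^2,\qquad\Gamma=\{-3p,\dots,3p\}^2 .
\]
Here $\Lambda_0=\{-p,\dots,p\}\times\{0\}$, $R=2p(2p+1)$ and $c_s\le9$. Let $P$ be the grid of $R$ edge points with spacings $1/(2p)$ and $1/(2p+1)$. The unnormalized Gram matrix is a sum of positive semidefinite terms indexed by $\bk\in\Lambda_1$, and the terms with $k_1\ne p$ add up to $RI$. Without the normalization we would thus have $\rho_1R\le1$.

Next, let $\gamma$ have unit norm and be bandlimited to $\Lambda_1$. The integral $\int|\gamma|^2\cos4\pi px$ pairs only the coefficients with $k_1=p$ and $k_1=-p$, so its modulus is at most $1/2$. Hence $\int|\gamma|^2\cos^22\pi px\ge1/4$ and $\rho_2\le4$.

The unnormalized statement would therefore promise recovery from $O(\log^4p)$ samples. However, $\hat f$ vanishes on $\Gamma\setminus\{\mathbf 0\}$ except at $(\pm p,0)$ and $(\pm3p,0)$. So few samples miss all four points with probability tending to one. In that event a constant image is feasible, and its lifting is zero.

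\section{DISCUSSION AND CONCLUSION}

We have proved the recovery guarantee of \cite{icip,tsp} from the annihilation relation alone. The proof needs no basis for the column space and no algebraic geometry of the edge curve. It also needs no matrix concentration inequality, tangent space isometry, weighted maximum norm or approximate duality lemma.

Several of the ideas are inherited. The passage from $x$ to $Kz$ on a fresh batch is the residual update of the golfing scheme \cite{gross}, and Lemma~\ref{lem:rec} can be viewed as that scheme carried out on the primal side and in expectation. Unequal batch sizes, and tolerance of batches that fail, appear in \cite{gross,candesplan}. Monotonicity is commonly used to pass to independent draws \cite{recht}. A different primal approach, based on small ball estimates, is described in \cite{tropp}. What we add is the treatment of both singular spaces by Lemma~\ref{lem:window}, and the reduction of the probabilistic argument to the single quantity $\psi$.

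The exponent of the logarithm is not improved, but the source of each factor is now visible. Two come from the short diagonals in Lemma~\ref{lem:avg}, one from the recursion, and one from raising the success probability. We have not treated noisy samples, and we do not know how many of the four factors are necessary.

\end{document}
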